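# Outer copulas for Archimedean groups of unlimited size: analyticity in place of complete monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $J$-dimensional copula is called nestable if there are generators whose Archimedean copulas can be inserted into its arguments, whatever the group sizes. The usual nesting conditions guarantee this only for Archimedean copulas with a completely monotone generator. We show that a uniform analyticity condition on a positive density suffices, and that it holds if and only if both the copula and its survival copula are nestable. The condition is necessary and sufficient for radially symmetric copulas, and also under a one-sided bound on the derivatives of the log-density. All bivariate Frank copulas and all non-singular Student $t$ copulas are nestable, whereas no Gaussian copula other than independence is. An exact simulation algorithm accompanies the construction. Finally, we prove that no Borel condition on the generator describes nestability for all Archimedean copulas.

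**Keywords:** copula, hierarchical Archimedean copula, correlated frailty, simulation, non-Borel set

**MSC:** 62H05, 60E10, 65C10, 03E15

## 1 Introduction

A hierarchical Archimedean copula [8] is obtained by inserting Archimedean copulas, one per group of variables, into an outer Archimedean copula. A portfolio with a few sectors and many firms in each is a typical application. In such a model the number $J$ of groups is fixed, and the specification should remain valid when the groups grow.

The compatibility conditions of [3, 15] achieve this with a completely monotone outer generator. The weaker conditions of [18] ask for $d$-monotonicity, where $d$ is the total dimension, so they return to complete monotonicity as the groups grow. Mai [13] relaxed the conditions on the inner generators. He observed that Archimedean dependence between groups needs a delicate choice of latent variables, and left the relaxation of complete monotonicity for the outer generator open. That assumption is costly, since it rules out negative dependence between groups. Moreover, an Archimedean outer copula gives all pairs of groups the same dependence. Some restriction is unavoidable, because only the independence copula can join arbitrary margins of arbitrary dimensions [5].

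This article asks which outer copulas can carry groups of unlimited size when the inner generators may be chosen to suit them. We call these copulas nestable. The contributions, for each fixed $J\ge2$, are as follows:

- A copula with a positive density that is analytic in each variable, uniformly in the others, is nestable. This condition holds exactly when the copula and its survival copula are both nestable (Theorem 3.1). An outer generator therefore need not be even $(J+1)$-monotone, and the outer copula need not be Archimedean.
- Gumbel groups of any size can be joined by a bivariate Frank copula with arbitrarily strong negative dependence. Outer power Clayton groups can be joined by any non-singular Student $t$ copula. In both cases the inner parameters must be large enough. A dependent Gaussian copula is never nestable.
- Exact simulation reduces to one draw from the outer copula, univariate draws, and a rejection step whose expected length does not depend on the group sizes (Lemma 3.7).
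- Without a side condition such as symmetry, no explicit criterion exists: no Borel condition on an outer generator decides nestability (Theorem 3.10).

Section 2 collects the background and compares known and new conditions. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Mathematical preliminaries and existing conditions

We fix $J\geq 2$. We write $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$, $\mathbb N=\{1,2,\dots\}$, $\partial_j$ for the $j$-th partial derivative and $\vec e_j$ for the $j$-th unit vector. Products, powers and exponentials of vectors are taken componentwise. "Completely monotone" is abbreviated to c.m.

### 2.1 Mathematical background

Let $\Phi_n$ be the set of continuous $n$-monotone functions $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$. These are the generators for which
$$C_{\varphi,n}(u_1,\dots,u_n)=\varphi\big(\varphi^{-1}(u_1)+\dots+\varphi^{-1}(u_n)\big)$$
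is a copula [16]. The set $\Phi_\infty=\bigcap_n\Phi_n$ consists of the Laplace transforms of positive random variables, see [11].

Let $C$ be a $J$-dimensional copula. We say that $\varphi_1,\dots,\varphi_J\in\Phi_\infty$ *fit* $C$ if
$$(\vec u_1,\dots,\vec u_J)\mapsto C\big(C_{\varphi_1,d_1}(\vec u_1),\dots,C_{\varphi_J,d_J}(\vec u_J)\big)\tag{1}$$
is a copula for all $d_1,\dots,d_J\in\mathbb N$. We call $C$ *nestable* if such generators exist. The survival copula $\hat C$ is the distribution function of $\vec 1-\vec V$ for $\vec V\sim C$, and $C$ is *radially symmetric* if $\hat C=C$.

Three classical facts will be used.

- **(F1)** A function on $(0,\infty)^J$ is c.m. if and only if it is the Laplace transform of a measure on $[0,\infty)^J$ [20, Theorem 2.2]. Complete monotonicity is preserved by products, by mixtures and pointwise limits that are finite, and by substitutions $x_j\mapsto x_j^\alpha$ with $0<\alpha\le1$.
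- **(F2)** A function that is real-analytic on $(0,\infty)$ and c.m. on some half-line $(x_0,\infty)$ is c.m. on $(0,\infty)$. This is Landau's theorem that the Laplace transform of a positive measure is singular at its abscissa of convergence [21, Chapter II, Theorem 5b].
- **(F3)** If $D\subset[0,\infty)$ has infinite Lebesgue measure and $0<a\le1$, then
$$\exp\Big(-a\int_D\frac{x}{x+e^t}\,dt\Big)=\mathbb E\Big[\frac1{1+xR}\Big],\quad x\ge0,$$
for a positive random variable $R$. This is a case of Steutel's description of mixtures of exponential laws [19, Theorem 9.5].

The equivalence of (a) and (c) below is essentially known [14, 17]. It identifies the nestable copulas with the copulas of correlated frailty models, for which see [1]. Part (b) shows that nothing is gained by giving up the closed form (1).

**Lemma 2.1** (Frailty representation). *For $\varphi_1,\dots,\varphi_J\in\Phi_\infty$ the following are equivalent.*

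*(a) The generators fit $C$.*

*(b) There are random variables $U_{j,i}$, $j\le J$, $i\in\mathbb N$, with $(U_{j,1},\dots,U_{j,n})\sim C_{\varphi_j,n}$ and $(U_{1,i_1},\dots,U_{J,i_J})\sim C$ for all indices.*

*(c) The function $L(\vec x)=C(\varphi_1(x_1),\dots,\varphi_J(x_J))$ is c.m.*

*In this case $L$ is the Laplace transform of a random vector $\vec M\in(0,\infty)^J$. With iid unit exponentials $\epsilon_{j,i}$ independent of $\vec M$, the variables $\varphi_j(\epsilon_{j,i}/M_j)$, $i\le d_j$, have distribution function (1).*

*Proof.* Assume (c). The function $L$ is continuous on $[0,\infty)^J$, $L(\vec 0)=1$, and its margins vanish at infinity. So (F1) yields $\vec M$. Conditioning on $\vec M$ gives the last statement, and hence (a). Kolmogorov's extension theorem shows that (a) implies (b).

Assume (b). The $j$-th sequence has the law of $(\varphi_j(\epsilon_i/M))_{i}$, where $M$ has Laplace transform $\varphi_j$. By the law of large numbers there is a positive function $M_j$ of this sequence such that, for every $x>0$,
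$$n^{-1}\#\{i\le n:U_{j,i}\le\varphi_j(x)\}\to e^{-xM_j}\quad\text{almost surely.}$$
The product of these $J$ averages, taken at $x_1,\dots,x_J$, has expectation $L(\vec x)$ for each $n$. Bounded convergence gives (c). $\square$

### 2.2 Overview of known and new results

We consider the following conditions on the outer copula $C$. The first two are labelled as in [13].

- $(O_0)$ $C=C_{\varphi_0,J}$ with $\varphi_0\in\Phi_{d}$, where $d=d_1+\dots+d_J$.
- $(O_1)$ $C=C_{\varphi_0,J}$ with $\varphi_0\in\Phi_\infty$.
- $(A)$ $C$ has a positive smooth density $c$ on $(0,1)^J$, and for each compact $I\subset(0,1)$ there is a constant $K$ with
$$|\partial_j^nc(\vec u)|\le n!\,K^n\,c(\vec u)\quad\text{for all }n,\ j\text{ and all }\vec u\text{ with }u_j\in I.$$
- $(P)$ $C$ has a density $c$ that extends holomorphically, with positive real part, to $\Omega^J$ for some open $\Omega\subset\mathbb C$ containing $(0,1)$.
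- $(R)$ $C$ has a positive smooth density $c$, and for each $j$ and each compact $I\subset(0,1)$ the function $\partial_j\log c$ is bounded above on $\{\vec u:u_j\in I\}$.

In $(A)$ and $(R)$, the variables other than $u_j$ range over all of $(0,1)$. Earlier results ($\diamond$) and ours ($*$) compare as follows.

- $\diamond$ [3, 15] give inner generators that fit $C$ under $O_1$. For fixed group sizes, [13] weakens their conditions on the inner generators.
- $\diamond$ [18] gives a sufficient condition under $O_0$ for fixed group sizes.
- $\diamond$ [7] records a trivariate example showing that the condition of [15] is not necessary.
- $\diamond$ [6] nests outer power transforms of generators that already satisfy the condition of [15].
- $*$ Theorem 3.1 shows that $(A)$ and $(P)$ are equivalent and imply nestability. They are necessary under radial symmetry or $(R)$.
- $*$ Theorem 3.10 shows that no Borel condition is necessary and sufficient for all Archimedean copulas.

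### 2.3 Survey of existing models and idea for relaxation

In [3, 13, 15] the groups are independent given one common factor. The outer generator is the Laplace transform of this factor, which explains $O_1$. Lemma 2.1 does not require such a factor, and the following example does without it.

For $w>0$ let $\nu_w$ be the measure $dz_1\cdots dz_{J-1}/(z_1\cdots z_{J-1})$ on the surface $\{\vec z\in(0,\infty)^J:z_1\cdots z_J=w\}$. Let $k$ be the density of a product of $J$ iid unit exponentials. Then $k(w)=\int e^{-\sum z_j}\nu_w(d\vec z)$, and rescaling gives
$$k(wy_1\cdots y_J)=\int e^{-\sum_jz_jy_j}\,\nu_w(d\vec z).\tag{2}$$
In particular, $k$ is c.m. For $y,a>0$ and $n\ge1$ we have
$$k(y)\le a\,\Gamma(a)^Jy^{-a},\qquad k(n^Jy)\le k(y)\,e^{-(n-1)Jy^{1/J}}.\tag{3}$$
The first bound holds because $k$ decreases and $\int_0^\infty y^{a-1}k(y)\,dy=\Gamma(a)^J$. The second follows from (2) and the inequality between the arithmetic and geometric means.

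Put $\varphi_0(t)=k(e^t)/k(1)$. By (2), $\varphi_0(\sum_j\log(1+x_j))$ is the Laplace transform of a vector with $M_1\cdots M_J=1$. Applying $\partial_1\cdots\partial_m$ shows that $(-1)^m\varphi_0^{(m)}>0$ for $m\le J$. Hence $C_{\varphi_0,J}$ is a nestable copula. Yet $\varphi_0$ decays faster than every exponential, so it is not c.m.

For a prescribed $C$ we proceed in the opposite direction. We choose inner generators that vary slowly, and recover the law of $\vec M$ from the values of $c$ near the real cube.

## 3 Nesting beyond completely monotone outer generators

Section 3.1 proves the criterion, Section 3.2 treats simulation and examples, and Section 3.3 shows that a side condition cannot be avoided.

### 3.1 Relaxing the condition $O_1$

**Theorem 3.1** (Criterion for nestability). *For a $J$-dimensional copula $C$ the following are equivalent.*

*(i) Both $C$ and $\hat C$ are nestable.*

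*(ii) $C$ is nestable and satisfies $(R)$.*

*(iii) $C$ satisfies $(A)$.*

*(iv) $C$ satisfies $(P)$.*

*In particular, a radially symmetric copula is nestable if and only if it satisfies $(A)$.*

The proof uses three lemmas.

**Lemma 3.2** (Necessary conditions). *Let $\varphi_1,\dots,\varphi_J$ fit $C$, and put $\xi_j=\varphi_j^{-1}$. Then $C$ has a positive real-analytic density $c$ on $(0,1)^J$, and*
$$\partial_j\log c(\vec u)\ge\xi_j''(u_j)/\xi_j'(u_j).\tag{4}$$

*Proof.* The function
$$f(\vec x)=(-1)^J\partial_1\cdots\partial_JL(\vec x)=\mathbb E\big[M_1\cdots M_J\,e^{-\sum x_jM_j}\big]$$
is holomorphic on $\mathbb H^J$. On $(0,\infty)^J$ it is positive and decreasing in each variable. Each $\xi_j$ is real-analytic with $\xi_j'<0$. With $x_j=\xi_j(u_j)$ we obtain
$$c(\vec u)=f(\vec x)\prod_j\big(-\xi_j'(u_j)\big),\qquad\partial_j\log c(\vec u)=\xi_j'(u_j)\,\partial_j\log f(\vec x)+\frac{\xi_j''(u_j)}{\xi_j'(u_j)},\tag{5}$$
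and the claims follow. $\square$

The next lemma is the new compatibility condition. Its proof is a form of the Stieltjes inversion formula.

**Lemma 3.3** (Compatibility). *Let $C$ have a continuous density $c$ on $(0,1)^J$, and let $\chi_1,\dots,\chi_J\in\Phi_\infty$. Assume that*

$(N)$ *$\rho(\vec z)=c(\chi_1(z_1),\dots,\chi_J(z_J))$ extends holomorphically to $\mathbb H^J$ with positive real part.*

*Then the generators $\varphi_j(x)=\chi_j(x^\alpha)$ fit $C$ for every $\alpha\in(0,1/2]$.*

*Proof.* By (F1) and Lemma 2.1 it suffices to treat $\alpha<1/2$. Put $K_\alpha=(1+\sin\pi\alpha)/\cos\pi\alpha$. For $\vec x\in(0,\infty)^J$ and $|\operatorname{Im}w_j|\le\pi$ we claim that
$$|\rho(\vec x^{\,\alpha}e^{\alpha\vec w})|\le K_\alpha\,\rho(\vec x^{\,\alpha})\exp\big(\alpha\max_j|\operatorname{Re}w_j|\big).\tag{6}$$
Equip $\mathbb H$ with the hyperbolic metric $|dz|/\operatorname{Re}z$. A real segment followed by a circular arc joins $x_j^\alpha$ to $x_j^\alpha e^{\alpha w_j}$ and has length at most $\alpha|\operatorname{Re}w_j|+\log K_\alpha$. By the Schwarz–Pick lemma for $\rho:\mathbb H^J\to\mathbb H$, the distance between the two values of $\rho$ is at most the largest of these lengths. Since $\log|z|$ is 1-Lipschitz in this metric, (6) follows.

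Let $W$ have density $1/(2\pi\cosh(w/2))$, and let $S$ be an independent uniform sign. Suppose that $F$ is holomorphic near the strip $|\operatorname{Im}w|\le\pi$ and is $O(e^{\alpha|\operatorname{Re}w|})$ on it. Integrating $F(w)/(2\sinh(w/2))$ around the strip gives, by the residue theorem,
$$F(0)=\frac1{4\pi}\int_{\mathbb R}\frac{F(w+i\pi)+F(w-i\pi)}{\cosh(w/2)}\,dw=\mathbb E[F(W+i\pi S)].$$
By (6) we may apply this in each variable, with independent copies $(W_j,S_j)$. Taking real parts,
$$\rho(\vec x^{\,\alpha})=\mathbb E\big[Q(\vec xe^{\vec W})\big],\qquad Q(\vec r):=\mathbb E\big[\operatorname{Re}\rho(\vec r^{\,\alpha}e^{i\pi\alpha\vec S})\big]>0.\tag{7}$$
The substitution $r_j=x_je^{w_j}$ turns (7) into
$$h_0(\vec x):=\frac{\rho(\vec x^{\,\alpha})}{\sqrt{x_1\cdots x_J}}=\int_{(0,\infty)^J}Q(\vec r)\prod_j\frac{dr_j}{\pi\sqrt{r_j}\,(x_j+r_j)}.\tag{8}$$
Thus $h_0$ is c.m. So are the functions
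$$h_j(x):=-\sqrt x\,\varphi_j'(x)=\alpha\,x^{\alpha-1/2}\big(-\chi_j'(x^\alpha)\big),\quad j=1,\dots,J.\tag{9}$$

For $\vec V\sim C$, the vector with components $X_j=\varphi_j^{-1}(V_j)$ has survival function $L$ and density $f(\vec x)=h_0(\vec x)\prod_jh_j(x_j)$. This density is c.m., and hence so is $L(\vec x)=\int_{(0,\infty)^J}f(\vec x+\vec y)\,d\vec y$. Now apply Lemma 2.1. $\square$

**Lemma 3.4** (Generators with a thin range). *For every open $\Omega\subset\mathbb C$ containing $(0,1)$ there is $\chi\in\Phi_\infty$ with $\chi(\mathbb H)\subset\Omega$.*

*Proof.* The function $r(u)=\min\{u,1-u,\operatorname{dist}(u,\mathbb C\setminus\Omega)\}$ is positive and 1-Lipschitz on $(0,1)$. Define a decreasing sequence $(u_l)_{l\in\mathbb Z}$ by $u_0=1/2$ and $\int_{u_{l+1}}^{u_l}du/r(u)=1/8$. It runs from $1$ to $0$. On $[u_{l+1},u_l]$ the function $\log r$ varies by at most $1/8$, so
$$a_l:=u_l-u_{l+1}<\tfrac14\min\{r(u_l),r(u_{l+1})\}.$$
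Choose $\lambda_l>0$ with $\lambda_l/\lambda_{l+1}\le\frac14\min\{r(u_l),r(u_{l+2})\}$, and put
$$\chi(z)=\sum_{m\in\mathbb Z}a_m\frac{\lambda_m}{\lambda_m+z}.$$
The $a_m$ sum to one, so $\chi\in\Phi_\infty$.

Given $z\in\mathbb H$, choose $l$ with $\lambda_l\le|z|<\lambda_{l+1}$. Since $u_{l+1}=\sum_{m>l}a_m$ and $|\lambda_m+z|\ge\max\{\lambda_m,|z|\}$,
$$|\chi(z)-u_{l+1}|\le\sum_{m\le l}a_m\frac{\lambda_m}{|z|}+\sum_{m>l}a_m\frac{|z|}{\lambda_m}\le\frac{\lambda_{l-1}}{\lambda_l}+a_l+a_{l+1}+\frac{\lambda_{l+1}}{\lambda_{l+2}}<r(u_{l+1}).$$
Hence $\chi(z)\in\Omega$. $\square$

*Proof of Theorem 3.1.* (i)$\Rightarrow$(ii). The density of $\hat C$ is $c(\vec1-\vec u)$. So (4), applied to $\hat C$, gives $(R)$.

(ii)$\Rightarrow$(iii). We use the notation of Lemma 3.2. Fix $j$ and a compact interval $I$, and choose $\delta>0$ with $\xi_j(I)\subset[2\delta,1/\delta]$. By $(R)$ and (5), there is $K_1$ with $-\partial_j\log f(\vec x)\le K_1$ whenever $x_j\in[\delta,1/\delta]$. As $f$ is a Laplace transform, for $x_j\in\xi_j(I)$ and complex $|z|\le\delta$ we get
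$$|f(\vec x+z\vec e_j)|\le f(\vec x-\delta\vec e_j)\le e^{K_1\delta}f(\vec x).$$
Since $\xi_j$ is holomorphic near $I$, there is $\delta'>0$ with $|\xi_j(u+z)-\xi_j(u)|\le\delta$ and $|\xi_j'(u+z)|\le2|\xi_j'(u)|$ for $u\in I$ and $|z|\le\delta'$. By (5), $|c(\vec u+z\vec e_j)|\le2e^{K_1\delta}c(\vec u)$ for $u_j\in I$ and $|z|\le\delta'$. Cauchy's estimates give $(A)$.

(iii)$\Rightarrow$(iv). We use Bernstein's argument for separately analytic functions [2]. For each $u\in(0,1)$ choose $\delta(u)>0$ so small that $[u-\delta(u),u+\delta(u)]\subset(0,1)$ and that $(A)$ holds on this interval with a constant $K\le1/(4\delta(u))$. Fix $\vec u$ and put
$$p(\vec y)=c\big(u_1+\delta(u_1)y_1,\dots,u_J+\delta(u_J)y_J\big)/c(\vec u),\quad\vec y\in[-1,1]^J.$$
Then $p(\vec0)=1$ and $|\partial_j^np|\le n!\,4^{-n}p$, so $p\le e^J$. By Taylor's formula, $p$ extends in any one variable to the disc $|y_j|\le2$, with modulus at most $2e^J$.

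For $s>1$ let $E_s$ be the filled ellipse with foci $\pm1$ and sum of semi-axes $s$. The disc contains $E_2$. The coefficients of $p$ in products of Chebyshev polynomials therefore satisfy $|a_{\vec n}|\le2^{J+1}e^J2^{-n_j}$ for each $j$, and hence
$$|a_{\vec n}|\le2^{J+1}e^J\,2^{-(n_1+\dots+n_J)/J}.$$
The $n$-th Chebyshev polynomial has modulus at most $s^n$ on $E_s$. With $s=2^{1/(2J)}$, the series thus extends $p$ to $E_s^J$, with a bound depending only on $J$. By Cauchy's estimates there is $\eta>0$, also depending only on $J$, such that $|p-1|<1$ when all $|y_j|<\eta$.

Let $\Omega$ be the union of the open discs with centre $u$ and radius $\eta\,\delta(u)$. Then $\Omega^J$ is a union of polydiscs with real centres, and $c$ extends to each with positive real part. A non-empty intersection of two of them is convex and contains a real open box. So the extensions agree, and $(P)$ holds.

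(iv)$\Rightarrow$(i). With $\chi_1=\dots=\chi_J=\chi$ from Lemma 3.4, condition $(N)$ holds. By Lemma 3.3, $C$ is nestable. The same argument applies to $\hat C$, which satisfies $(P)$ with the set $1-\Omega$. $\square$

For Archimedean outer copulas the criterion involves only one variable.

**Corollary 3.5** (Outer generators). *Let $\varphi_0\in\Phi_J$.*

*(a) If $C_{\varphi_0,J}$ is nestable, then $\varphi_0$ is real-analytic on $(0,\infty)$ and $q:=(-1)^J\varphi_0^{(J)}$ is positive there.*

*(b) If $\varphi_0$ has these two properties, then $C_{\varphi_0,J}$ is nestable provided that, for some $K$,*
$$|q^{(n)}(t)|\le n!\,K^nq(t),\quad n\in\mathbb N,\ t\ge1.\tag{10}$$
*If $q'/q$ is bounded below on $[1,\infty)$, then (10) is also necessary.*

*Proof.* Put $\xi=\varphi_0^{-1}$.

(a) By Lemma 2.1, the bivariate margin $G=C_{\varphi_0,2}$ is positive and real-analytic on $(0,1)^2$, with positive first derivatives. Hence $\varphi_0$ has no zero, and $\xi(G(u,v))=\xi(u)+\xi(v)$. The convex function $\xi$ has a negative right derivative $\xi_+'$ on $(0,1)$. Differentiating from the right in $u$ and in $v$ gives
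$$\xi_+'(u)=\xi_+'(v)\,\partial_1G(u,v)/\partial_2G(u,v).$$
So $\xi$ and $\varphi_0$ are real-analytic. Lemma 3.2 and the formula $c(\vec u)=q(\sum_j\xi(u_j))\prod_j(-\xi'(u_j))$ give $q>0$.

(b) When $u_j$ ranges over a compact interval and the other variables are free, $\sum_j\xi(u_j)$ ranges over a half-line $(a,\infty)$. Every $a>0$ occurs in this way. On compact subsets of $(0,\infty)$, bounds of the form (10) are automatic. By Taylor's formula and Cauchy's estimates, such bounds are equivalent to $|q(t+z)|\le K'q(t)$ on complex discs of a fixed radius. That property is unaffected by the analytic substitution $\xi$ and the factor $\xi'$ on a compact interval. Thus (10) is equivalent to $(A)$. Likewise, a lower bound for $q'/q$ gives $(R)$. Now apply Theorem 3.1. $\square$

Every $\varphi_0\in\Phi_\infty$ satisfies (10). Indeed, $q$ is then c.m. and log-convex, so $|q(t+z)|\le q(t-\frac12)\le q(t)\,q(\frac12)/q(1)$ for $t\ge1$ and $|z|\le\frac12$. Thus $O_1$ implies $(A)$.

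Often the inner generators can be taken from familiar families.

**Corollary 3.6** (Outer powers as inner generators). *Let $C$ satisfy $(P)$, and let $\delta>0$ and $\beta_1,\dots,\beta_J>2$. The generators $\psi_j(x^{1/\beta_j})$ fit $C$ in each of the following cases.*

*(a) $\Omega$ contains the disc of radius $\delta$ around each $u\in(0,1)$, the $\psi_j\in\Phi_\infty$ are arbitrary, and $\tan(\pi/\beta_j)<e\,\delta$.*

*(b) $\Omega$ contains the disc of radius $\delta\min\{u,1-u\}$ around each $u\in(0,1)$, $\psi_j(x)=(1+x)^{-1/\theta_j}$ with $\theta_j>0$, and $\tan(\pi/\beta_j)<\delta\min\{1,\theta_j\}$.*

*Proof.* Let $\psi\in\Phi_\infty$, $|\arg z|\le\pi/\beta$ and $x=\operatorname{Re}z$. From $|e^{iy}-1|\le|y|$ we get
$$|\psi(z)-\psi(x)|\le x|\psi'(x)|\tan(\pi/\beta).$$
Since $ye^{-y}\le\min\{1/e,1-e^{-y}\}$, we have $x|\psi'(x)|\le\min\{1/e,1-\psi(x)\}$. In case (b) also $x|\psi_j'(x)|\le\psi_j(x)/\theta_j$. So in both cases $\chi_j(z)=\psi_j(z^{2/\beta_j})$ maps $\mathbb H$ into $\Omega$. Apply Lemma 3.3 with $\alpha=1/2$. $\square$

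By compactness, case (a) applies to every density that is positive and real-analytic on a neighbourhood of the closed cube.

### 3.2 Simulation under the condition $(N)$

The algorithm first draws from the outer copula, and then draws the frailties from their conditional law. By Theorem 3.1 and Lemma 3.4, its assumption can be met for every copula satisfying $(A)$.

**Lemma 3.7** (Simulation under $(N)$). *Assume $(N)$, let $0<\alpha<1/2$, and put $\varphi_j(x)=\chi_j(x^\alpha)$. Carry out the following steps, with fresh randomness in each.*

*(i) Draw $\vec V\sim C$ and set $X_j=\varphi_j^{-1}(V_j)$.*

*(ii) Draw iid uniform signs $S_0,\dots,S_J$ and a uniform index $l\in\{1,\dots,J\}$. Set $W_j=\log(G_j/G_j')$ with independent standard gamma variables $G_j,G_j'$. Their shapes are $\frac12,\frac12$ for $j\neq l$, and $\frac12+\alpha S_0,\frac12-\alpha S_0$ for $j=l$.*

*(iii) With $\vec S=(S_1,\dots,S_J)$, accept $\vec W$ with probability*
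$$\frac{\operatorname{Re}\rho\big(\vec X^{\alpha}e^{\alpha(\vec W+i\pi\vec S)}\big)}{2K_\alpha\,\rho(\vec X^{\alpha})\sum_j\cosh(\alpha W_j)}.$$
*Otherwise return to (ii).*

*(iv) Independently, draw unit exponentials $E_j$ and variables $Z_j$ with Laplace transforms $h_j(X_j+\cdot)/h_j(X_j)$, where $h_j$ is given by (9). Set $M_j=Z_j+E_j/(X_j+X_je^{W_j})$.*

*(v) Return $U_{j,i}=\varphi_j(\epsilon_{j,i}/M_j)$, $i\le d_j$, with iid unit exponentials $\epsilon_{j,i}$.*

*The output has distribution function (1). The expected number of passes through (ii) is $2J/(1-\sin\pi\alpha)$, which is less than $7J$ for $\alpha=1/4$.*

*Proof.* By (6), the ratio in (iii) lies in $[0,1]$. Relative to the law of $\vec W$ in (7), the proposal has density $J^{-1}\cos(\pi\alpha)\sum_j\cosh(\alpha w_j)$. By (7), the acceptance probability given $\vec X$ is therefore
$$\frac{\cos\pi\alpha}{2JK_\alpha}=\frac{1-\sin\pi\alpha}{2J}.$$

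Given $\vec X=\vec x$, the accepted vector $\vec r=\vec xe^{\vec W}$ has a density proportional to the integrand in (8). Hence the variables $E_j/(x_j+r_j)$ have joint Laplace transform $h_0(\vec x+\cdot)/h_0(\vec x)$. So $\vec M$ has conditional Laplace transform $f(\vec x+\cdot)/f(\vec x)$, where $f=h_0\prod_jh_j$ is the density of $\vec X$. It follows that
$$\mathbb E\big[e^{-\sum y_jM_j}\big]=\int_{(0,\infty)^J}f(\vec x+\vec y)\,d\vec x=L(\vec y),$$
and Lemma 2.1 completes the proof. $\square$

**Example 3.8** (Frank copulas of either sign). Let $J=2$. For $\theta>0$ the Frank density is
$$c_\theta(u,v)=\frac{\theta(1-e^{-\theta})\,st}{\Delta^2},\qquad s=e^{-\theta u},\quad t=e^{-\theta v},\quad\Delta=s+t-st-e^{-\theta}.$$
On $[0,1]^2$ we have $s(1-t)\le\Delta$ and $t(1-s)\le\Delta$. Moreover, $\Delta/(st)$ increases in $u$ and $v$, so $st/\Delta\le1/(1-e^{-\theta})\le1+1/\theta$.

Shift $u$ and $v$ by complex numbers of modulus less than $\delta=1/(5+5\theta)$. This multiplies $s$ and $t$ by factors $1+a$ and $1+b$ with $|a|,|b|\le1.11\,\theta\delta$. Then $\Delta$ changes by $s(1-t)a+t(1-s)b-st\,ab$, which has modulus at most $(0.444+0.05)\Delta<\Delta/2$. Hence $|\arg c_\theta|\le2/5+\pi/3<\pi/2$. Negative parameters are covered by $c_{-\theta}(u,v)=c_\theta(u,1-v)$.

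Since $\tan(\pi/7)<e/5$ and the tangent is convex, Corollary 3.6(a) gives the following. *For every $\theta\ne0$ and all $\psi_1,\psi_2\in\Phi_\infty$, the generators $\psi_j(x^{1/\beta_j})$ fit the Frank copula if $\beta_j\ge7(1+|\theta|)$.*

For $\theta<-\log2$, the outer generator $|\theta|^{-1}\log(1+(e^{|\theta|}-1)e^{-x})$ has an increasing second derivative near zero. It is therefore not even in $\Phi_3$.

Linear growth in $|\theta|$ is the correct order. We have $\inf_v\partial_1\log c_\theta(u,v)=-|\theta|$, so for a Gumbel generator $\exp(-x^{1/\beta})$, inequality (4) at $u=1/e$ forces $\beta\ge|\theta|/e$.

For Gumbel groups with $\beta_j\ge14(1+|\theta|)$, Lemma 3.7 applies with $\alpha=1/4$. Here $Z_j$ is the sum of a gamma variable with shape $\frac12-\frac1{\beta_j}$ and rate $X_j$ and an independent exponentially tilted stable variable. The latter can be drawn as in [4].

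**Example 3.9** (Student $t$ versus Gaussian). Let $\Sigma$ be a positive definite correlation matrix. Let $T$ and $\tau$ be the distribution function and density of the $t$ law with $\nu>0$ degrees of freedom. With $s_j=T^{-1}(u_j)$, the $t$ copula has density
$$\text{const}\cdot(\nu+\vec s^{\,\top}\Sigma^{-1}\vec s)^{-(\nu+J)/2}\prod_j(\nu+s_j^2)^{(\nu+1)/2}.$$
Move each $s_j$ within the complex disc of radius $\eta(1+|s_j|)$. Every bracket then changes by a relative amount $O(\eta)$, uniformly in $\vec s$. For small $\eta$, the expression keeps a positive real part and $\tau$ changes by a relative amount less than $1/2$.

By Rouché's theorem, $T^{-1}$ extends holomorphically, with values in that disc, to the disc of radius $\eta(1+|s_j|)\tau(s_j)/2$ around $u_j$. Since $\tau$ has power tails, this radius is at least $\delta\min\{u_j,1-u_j\}$ for some $\delta>0$. Corollary 3.6(b) applies: *every non-singular $t$ copula can join outer power Clayton groups of all sizes, for any $\theta_j>0$ and all sufficiently large $\beta_j$.*

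For the Gaussian copula, $\log c=\text{const}-\frac12\vec s^{\,\top}(\Sigma^{-1}-\mathrm{Id})\vec s$, where the $s_j$ are normal quantiles. If $\Sigma\neq\mathrm{Id}$, then $\Sigma^{-1}$ has a non-zero entry at some position $(j,l)$ with $j\ne l$. So $\partial_j\log c$ is a non-constant affine function of $s_l$, which contradicts (4). Singular Gaussian copulas have no density. Hence *no dependent Gaussian copula is nestable*. By Lemma 2.1(b), no other construction can make it the common copula between infinite Archimedean groups either.

### 3.3 No Borel criterion for all outer generators

One might hope to modify (10) so that it covers every generator. The next theorem excludes all conditions that can be written with countably many inequalities on values and derivatives, using limits and quantifiers over countable sets. Complete monotonicity, $n$-monotonicity and (10) are of this kind. This way of ruling out a characterization follows the theorem of Kaufman and Solovay on sets of uniqueness, see [10].

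A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. With the topology of pointwise convergence of indicators, the trees form a compact metrizable space. The trees with an infinite branch form a non-Borel subset [9, Theorem 27.1].

**Theorem 3.10** (Nestability is not a Borel property). *Equip $\Phi_J$ with the uniform metric. There is a continuous map $T\mapsto\varphi_T$ from the trees into $\Phi_J$ such that*

- *each $\varphi_T$ is real-analytic on $(0,\infty)$ with $(-1)^J\varphi_T^{(J)}>0$, and*
- *$C_{\varphi_T,J}$ is nestable if and only if $T$ has an infinite branch.*

*Consequently, $\{\varphi\in\Phi_J:C_{\varphi,J}\text{ is nestable}\}$ is not a Borel set.*

A branch will prescribe how slowly the inner generators have to vary. Put
$$\varepsilon=\frac1{2J},\qquad\kappa=2\log(12J)>6,\qquad\gamma_i=i+\kappa+3.$$

**Lemma 3.11.** *For every sequence $(N_i)_{i\in\mathbb N}$ in $\mathbb N$ there is an increasing bijection $B:[0,\infty)\to[1,\infty)$, smooth with $B'>0$ on $(0,\infty)$, with the following property. For each $z>0$, the function $e^{-zB}$ is the Laplace transform of a function $p_z\ge0$, and almost everywhere*
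$$p_{2z}\le\varepsilon p_z+e^{\gamma_in}p_{nz}\quad\text{for all }i,n\in\mathbb N\text{ with }n\le N_i.\tag{11}$$

*Proof.* Let $D\subset[0,\infty)$ be the union of an increasing sequence of unit intervals, where the gap after the $l$-th interval exceeds $\max_{i\le l}\log(N_i\gamma_i)$. Put
$$b(x)=\int_D\frac{\sqrt x}{\sqrt x+e^t}\,dt,\qquad B=1+b/\kappa.$$
The number $b(e^{2s})$ differs from the measure of $D\cap(-\infty,s]$ by at most $\log2$. An interval of length $\log(N_i\gamma_i)$ meets at most $i$ of the unit intervals. Therefore
$$b(N_i\gamma_ix)\le b(x)+i+2.\tag{12}$$

Let $z\le\kappa$. By (F3), $e^{-zB(x)}=e^{-z}\,\mathbb E[1/(1+R\sqrt x)]$ for a positive variable $R$. The function $1/(1+\sqrt x)$ is the Laplace transform of the density
$$y\mapsto\int_0^\infty\frac{\sqrt r\,e^{-ry}}{\pi(1+r)}\,dr=y^{-3/2}\int_0^\infty\frac{a\,e^{-a-a^2/(4y)}}{2\sqrt\pi}\,da.$$
Hence $p_z$ exists and is non-increasing, and $y^{3/2}p_z(y)$ is non-decreasing. For larger $z$ we obtain $p_z$ by convolution.

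Still for $z\le\kappa$, write $F(y)=\int_0^yp_z$. Then
$$p_{2z}(y)=2\int_0^{y/2}p_z(s)p_z(y-s)\,ds\le6F(y)p_z(y),\qquad p_{nz}(y)\ge F(y/n)^{n-1}p_z(y).\tag{13}$$
If $F(y)\le e^{-\kappa/2}=\varepsilon/6$, this gives $p_{2z}(y)\le\varepsilon p_z(y)$. For $z\in[\kappa/2,\kappa]$ that covers all $y$, because $F\le e^{-z}$. Taking convolution powers proves $p_{2z}\le\varepsilon p_z$ for all $z\ge\kappa/2$.

There remains the case $z<\kappa/2$ and $F(y)>e^{-\kappa/2}$. From $e^{-zB(1/y)}\ge F(y)/e$ we get $zB(1/y)\le1+\kappa/2$. For $x=n\gamma_i/y$, inequality (12) yields $zB(x)\le i+3+\kappa/2\le\gamma_i-3$. Splitting the Laplace integral at $y/n$ gives
$$F(y/n)\ge e^{-zB(x)}-e^{-\gamma_i}\ge e^{-\gamma_i}.$$
By (13), $e^{\gamma_in}p_{nz}(y)\ge e^{\gamma_i}p_z(y)\ge6p_z(y)\ge p_{2z}(y)$. $\square$

*Proof of Theorem 3.10.* **Step 1: building blocks.** For a finite sequence $\sigma=(n_1,\dots,n_l)$, possibly empty, put
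$$f_\sigma(y)=\tfrac12k(2^{J-1}y)-k(2^Jy)+\sum_{i=1}^le^{J\gamma_in_i}\,k(n_i^Jy),$$
with $k$ from Section 2.3. Let $B$ belong to $(N_i)$ as in Lemma 3.11. We claim that, for every $w>0$,
$$\vec x\mapsto f_\sigma\big(wB(x_1)\cdots B(x_J)\big)\text{ is c.m. if }n_i\le N_i\text{ for at least one }i.\tag{14}$$

Fix such an $i$. By (11), $p_{2z}$ is a sum of two non-negative functions, bounded by $\varepsilon p_z$ and by $e^{\gamma_in_i}p_{n_iz}$. Expanding a product of $J$ such sums gives
$$\prod_jp_{2z_j}(y_j)\le\varepsilon\sum_jp_{z_j}(y_j)\prod_{m\ne j}p_{2z_m}(y_m)+e^{J\gamma_in_i}\prod_jp_{n_iz_j}(y_j).$$
Take the Laplace transform of the difference and integrate over $\vec z$ against $\nu_w$. By (2), the first two terms of $f_\sigma$ together with the $i$-th summand form a c.m. function of $\vec x$. The other summands are c.m. by (2) as well. This proves (14).

For every non-empty $\sigma$, (14) applies with some sequence $(N_i)$. Applying $\partial_1\cdots\partial_m$ for $0\le m\le J$ shows that $t\mapsto f_\sigma(we^t)$ is $J$-monotone on $[0,\infty)$.

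**Step 2: the generators.** Let $T^*$ be the set of finite sequences that dominate, componentwise, an element of $T$ of the same length. Upward closed trees are used similarly in [12]. Whether $\sigma\in T^*$ depends on only finitely many coordinates of $T$.

List the non-empty finite sequences as $\sigma_1,\sigma_2,\dots$, with each occurring infinitely often. Put $w_m=e^{-m^2}$ for $m\ge0$, and $\|\sigma\|=\frac32+\sum_ie^{J\gamma_in_i}$. Define
$$G_T(y)=k(y)+\sum_{m\ge1:\ \sigma_m\notin T^*}\frac{w_m\,f_{\sigma_m}(w_my)}{\|\sigma_m\|},\qquad\varphi_T(t)=\frac{G_T(e^t)}{G_T(1)}.$$
We have $|f_\sigma(y)|\le\|\sigma\|\,k(\operatorname{Re}y)$ on $\mathbb H$. By (3), the $m$-th term is thus bounded by a constant times $(w_m/\operatorname{Re}y)^{1/2}$. So $G_T$ is holomorphic on $\mathbb H$, tends to zero as $y\to\infty$, and depends continuously on $T$, uniformly on $[1,\infty)$. Step 1 and Section 2.3 give $\varphi_T\in\Phi_J$ and $(-1)^m\varphi_T^{(m)}>0$ for $m\le J$. Since $G_T(1)\ge k(1)$, the map $T\mapsto\varphi_T$ is continuous.

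**Step 3: a branch gives inner generators.** Let $(N_i)$ be an infinite branch of $T$. Every $\sigma\notin T^*$ has $n_i<N_i$ for some $i$. By (14) and (2), the function $\varphi_T(\sum_j\log B(x_j))$ is c.m. Its margins all equal $\varphi_T\circ\log B$, which therefore lies in $\Phi_\infty$. By Lemma 2.1 these generators fit $C_{\varphi_T,J}$.

**Step 4: inner generators give a branch.** Let $\varphi_1,\dots,\varphi_J$ fit $C_{\varphi_T,J}$. Then $Y=\exp(\varphi_T^{-1}\circ\varphi_1)$ is a real-analytic increasing bijection from $(0,\infty)$ onto $(1,\infty)$. Fixing $x_2,\dots,x_J$ in Lemma 2.1(c) shows that $G_T(aY(\cdot))$ is c.m. for all $a\ge1$.

Let $\sigma\notin T^*$ be non-empty, and let $m\to\infty$ through the indices with $\sigma_m=\sigma$. For every $y>0$,
$$G_T(y/w_m)/w_m\to f_\sigma(y)/\|\sigma\|.$$
Indeed, the term with index $l\ne m$, including the initial term $l=0$, is bounded by $r\,k(ry)$ with $r=w_l/w_m$. By (3) with exponents $1/2$ and $3/2$, this is $O(e^{-|l^2-m^2|/2})$, and the sum of these bounds tends to zero. Hence
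$$f_\sigma(aY(\cdot))\text{ is c.m. for all }a>0\text{ and all non-empty }\sigma\notin T^*.\tag{15}$$

The function $f_\emptyset$ is negative at some point $y_0$. Otherwise $k(y/2)\ge2k(y)$ for all $y$, which contradicts $k(y)=O(y^{-1/2})$. Put $a=y_0/2$, and call $\sigma$ *bad* if $f_\sigma(aY(\cdot))$ is not c.m. on $(0,\infty)$. The empty sequence is bad.

Every bad $\sigma$, say of length $l$, has a bad extension $(\sigma,n)$. Suppose that it has none. By the second bound in (3),
$$f_{(\sigma,n)}(y)-f_\sigma(y)=e^{J\gamma_{l+1}n}k(n^Jy)\to0\quad\text{as }n\to\infty,\text{ whenever }y>\gamma_{l+1}^J.$$
So $f_\sigma(aY(\cdot))$ is c.m. on a half-line. It is real-analytic on $(0,\infty)$, and (F2) contradicts the badness of $\sigma$.

We obtain an infinite sequence whose initial segments are all bad. By (15), the non-empty ones lie in $T^*$. The elements of $T$ dominated by an initial segment therefore form an infinite, finitely branching tree. By König's lemma, $T$ has an infinite branch.

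Finally, the preimage of a Borel set under a continuous map is Borel. This gives the last assertion. $\square$

## 4 Conclusion

For a fixed number of groups, unlimited group sizes force the outer copula to be analytic, but they do not force complete monotonicity. Uniform analyticity of a positive density is sufficient for nestability, and it is necessary under radial symmetry or condition $(R)$. This yields closed-form hierarchical copulas with negative or non-exchangeable dependence between groups, together with an exact simulation algorithm. Over all outer generators, no Borel criterion exists.

The inner generators of Lemma 3.3 produce strong dependence within groups, with Kendall's tau at least $1/2$, and we have not optimized the constants. The least within-group dependence compatible with a given outer copula remains unknown.
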